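\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\polyL}{\mathsf{polyL}}
\newcommand{\cond}{\operatorname{cond}}

\title{P-Hardness of Choosing Nearly Optimal Working Rows for Kaczmarz Methods and of Approximating Covering Semidefinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The speed of a Kaczmarz method depends on its working rows. For a linear system with many right-hand sides it is natural to optimize their choice once, and the best sampling probabilities solve a covering semidefinite program. Positive linear programs and packing semidefinite programs can be approximated in polylogarithmically many parallel iterations. Whether such a width-independent solver exists for covering semidefinite programs has been an open problem. We prove that it does not, unless every polynomial-time problem can be solved in polylogarithmic space. For matrices with $m$ rows, this holds even if an error factor $2^{(\log m)^{1-\varepsilon}}$ is allowed. The same hardness holds for $\ell_\infty$ regression, for $\ell_1$ minimization, for optimal row scaling, and for the convergence factor of the semi-randomized block Kaczmarz method. If rows and columns are scaled together, the problem is hard even when the optimal condition number is at most $3$. The reductions are explicit and have quasi-polynomial size.
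\end{abstract}

\section{Introduction}
Let
\begin{equation}\label{multi}
AX=B
\end{equation}
be a consistent linear system, in which $A\in\mathbb{R}^{m\times n}$ has full column rank and no zero row, and $B$ has $k_b\ge1$ columns. When there is a {\it single} right-hand side, we write
\begin{equation}\label{single}
Ax=b .
\end{equation}
The Kaczmarz method picks a working row $A_{(i)}$ and projects the iterate onto the corresponding hyperplane,
\[
x_{t+1}=x_t+\frac{b_{(i)}-A_{(i)}x_t}{\|A_{(i)}\|_2^2}A_{(i)}^T .
\]

Strohmer and Vershynin \cite{SV} proved linear convergence in expectation when the row is drawn at random. Bai and Wu \cite{BW} favored rows with large residuals, and Jiang {\it et al.} \cite{JWJ} looked for the largest residual in a simple random sample. Wu and Chang \cite{WC} extended this semi-randomized rule to blocks and to \eqref{multi}. They drew attention to the problem of choosing working rows efficiently for multiple right-hand sides.

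Sampling probabilities are a choice that serves all right-hand sides at once. Dai {\it et al.} \cite{DSP} observed that the best ones can be found by semidefinite programming. Up to normalization, they solve
\begin{equation}\label{cover}
\min\Big\{\sum_{i=1}^m w_i:\ \sum_{i=1}^m w_ia_ia_i^T\succeq I,\ w\ge0\Big\},
\qquad a_i=\frac{A_{(i)}^T}{\|A_{(i)}\|_2}.
\end{equation}
This is a {\it covering} semidefinite program (SDP), also known as E-optimal design. A rough solution is enough. One would like to obtain it in a few rounds, each of which does linear algebra with the current weights and then updates all the weights together.

For closely related problems this can be done. Luby and Nisan \cite{LN} and Young \cite{Y} approximated packing, covering and mixed linear programs in polylogarithmically many parallel iterations. Such solvers are called {\it width-independent}. They also exist for packing SDPs, where the matrix inequality is reversed \cite{JY1,ALO}, and for a restricted class of mixed SDPs \cite{JY2}. A solver for all mixed packing-covering SDPs was announced in \cite{JLLPT}, but its authors later recorded an error in the analysis.

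Jambulapati {\it et al.} \cite[Section 1.3]{JLMSST} describe the existence of such a solver as a key open problem, unresolved even for pure covering. They compute nearly optimal row scalings, or column scalings, with a number of matrix-vector products polynomial in the optimal condition number and in $\log m$. They also ask whether their framework extends to scaling both sides at once \cite[footnote 3]{JLMSST}. For $\ell_\infty$ and $\ell_1$ regression, reweighted least squares reaches constant accuracy after about $m^{1/3}$ rounds \cite{CMMP,EV}.

The known hardness results do not settle these questions. Exact positive linear programming is $\PP$-complete \cite{TX}, although its approximate version has fast parallel solvers. General linear programs are $\PP$-hard to approximate \cite{Se}, and Kalai {\it et al.} \cite{KRReg} proved this, under quasi-polynomial reductions, for a polytope fixed in advance. These results use inequalities that must hold exactly. In \eqref{cover}, an approximate solution may miss the inequality by a large factor.

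In this work we show that \eqref{cover} is nevertheless hard. Let $\polyL$ be the class of problems solvable in polylogarithmic space, or equivalently in polylogarithmic parallel time. Unless $\PP\subseteq\polyL$, none of the following tasks can be done in polylogarithmic parallel time, for any fixed $\varepsilon\in(0,1)$.
\begin{itemize}
\item Approximating \eqref{cover} within a factor $2^{(\log m)^{1-\varepsilon}}$. Hence there is no width-independent parallel solver for covering or mixed SDPs. For comparison, uniform probabilities are always within a factor $m$.
\item Approximating, within the same factor, $\ell_\infty$ regression, $\ell_1$ minimization, the optimal row scaling, the convergence factor of the methods in \cite{WC}, or the number of steps needed with the best possible working rows.
\item Distinguishing matrices that have condition number at most $3$ after scaling rows and columns from those that have condition number at least $2^{(\log m)^{1-\varepsilon}}$ under every such scaling.
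\end{itemize}
To our knowledge, none of these problems was known to be $\PP$-hard within a constant factor.

Several ingredients come from complexity theory. Encoding a computation by a multilinear polynomial and restricting it to curves is standard in interactive proofs \cite{BFL,FK}. Following, step by step, the agreement with the true encoding is an idea from the no-signaling proofs of Kalai {\it et al.} \cite{KRRot}, which also underlie \cite{KRReg}. Section 4 uses the interval halving of Savitch \cite{Sa}. The new point is to arrange the encoding so that agreement with the truth is an approximate null vector of an explicit matrix. No sign constraint is then needed.

Section 2 recalls the Kaczmarz methods and the model of computation. Section 3 gives the encoding and proves hardness for single and multiple right-hand sides. Section 4 treats the scaling of rows and columns, and Section 5 concludes.

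Throughout, $A_J$ is the submatrix of rows indexed by $J$, and $\Pi_J=A_J^\dagger A_J$ is the orthogonal projector onto its row space. We write $\cond(A)=\sigma_{\max}(A)/\sigma_{\min}(A)$, which is $\infty$ if the columns are dependent. Coordinate vectors are denoted by $e_j$, and logarithms have base $2$.

\section{Kaczmarz-type methods and parallel computation}
This section defines the quantities to be approximated and the hard problem from which we reduce.

\subsection{Randomized and semi-randomized Kaczmarz methods}
For a probability vector $p$, put $S(p)=\sum_ip_ia_ia_i^T$. This matrix has trace $1$. If row $i$ is drawn with probability $p_i$ and $x_\star$ solves \eqref{single}, then
\[
\mathbb{E}\|x_{t+1}-x_\star\|_2^2\le\big(1-\lambda_{\min}(S(p))\big)\|x_t-x_\star\|_2^2 ,
\]
with equality for the worst $x_t$. The same bound holds for \eqref{multi} in the Frobenius norm. Define
\[
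\rho(A)=\max_p\lambda_{\min}(S(p)),\qquad
\kappa_1(A)=\inf_D\cond(DA),\qquad
\kappa_2(A)=\inf_{D,E}\cond(DAE),
\]
where $D$ is a nonnegative and $E$ a positive diagonal matrix. The value of \eqref{cover} is $1/\rho(A)$, and
$\kappa_1(A)^{-2}=\max_p\lambda_{\min}(S(p))/\lambda_{\max}(S(p))$.

A block step with working rows $J_t$ is
\begin{equation}\label{block}
x_{t+1}=x_t+A_{J_t}^\dagger(b_{J_t}-A_{J_t}x_t)=x_t-\Pi_{J_t}(x_t-x_\star).
\end{equation}
It satisfies
\begin{equation}\label{pyth}
\|x_{t+1}-x_\star\|_2^2=\|x_t-x_\star\|_2^2-\|x_{t+1}-x_t\|_2^2 .
\end{equation}
The semi-randomized block method \cite{WC} draws a uniform sample of $\lceil\eta m\rceil$ rows. It takes as $J_t$ the $k$ sampled rows with the largest values of $|a_i^T(x_t-x_\star)|$. Its worst-case one-step convergence factor is $1-\delta_{k,\eta}(A)$, where
\[
\delta_{k,\eta}(A)=\inf_{\|x_t-x_\star\|_2=1}\mathbb{E}\|\Pi_{J_t}(x_t-x_\star)\|_2^2 .
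\]
Approximating the convergence factor will mean approximating $\delta_{k,\eta}(A)$. The method of \cite{WC} for \eqref{multi} applies the case $k=1$ to every column, so its factor is $1-\delta_{1,\eta}(A)$. A row with the largest normalized residual is sampled with probability at least $\eta$, and a maximum is at least any average. Hence
\begin{equation}\label{etarho}
\delta_{k,\eta}(A)\ge\eta\,\rho(A).
\end{equation}

Finally, let $T_k(A,b)$ be the least number of steps \eqref{block}, with arbitrary sets of at most $k$ rows, that lead from $x_0=0$ to $\|x_t-x_\star\|_2\le\frac12\|x_\star\|_2$.

\subsection{Parallel computation and the circuit value problem}
We call a computation {\it parallelizable} if it can be done in space polylogarithmic in the input length. By Borodin's theorem \cite{Bo}, this is equivalent to having uniform Boolean circuits of polylogarithmic depth. Every $\mathsf{NC}$ computation is parallelizable. Examples are sorting and the computation of products, inverses and characteristic polynomials of rational matrices \cite{Cs}. So is the estimation of the extreme eigenvalues of a positive semidefinite matrix within a factor $2$.

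The composition of two parallelizable computations is parallelizable. The same is true of polylogarithmically many parallelizable iterations on data of polynomial length. The inclusion $\PP\subseteq\polyL$ is believed to be false; by padding, it would give $\mathsf{EXP}=\mathsf{PSPACE}$.

A {\it circuit} of size $L=2^d$, $d\ge1$, is a list of indices $0\le\ell',\ell''<\ell$ for $\ell=1,\dots,L-1$. It defines the bits
\begin{equation}\label{circuit}
z_0=0,\qquad z_\ell=1-z_{\ell'}z_{\ell''}\quad(1\le\ell<L).
\end{equation}
Its {\it output} is $z_{L-1}$. Computing the output is the circuit value problem for NAND gates, which is $\PP$-complete under logarithmic-space reductions \cite{La,GHR}. The size can be made a power of two by inserting unused gates.

\section{Hardness of choosing the working rows}
We first turn a circuit into a layered graph whose edges come in bundles. Each bundle then becomes one row of a matrix.

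\subsection{Encoding a circuit by bundles of edges}
Let $q\ge4$ be a power of two and let $\F$ be the field with $q$ elements. Identify each index $j\in\{0,\dots,L-1\}$ with its vector of binary digits $(j_1,\dots,j_d)\in\F^d$, and put
\[
\chi_j(r)=\prod_{i=1}^d\big(j_ir_i+(1-j_i)(1-r_i)\big),\qquad r\in\F^d .
\]
This polynomial has degree $d$. It equals $1$ at $j$ and $0$ at the other points of $\{0,1\}^d$. We set $L'=L''=L-1$.

The vertices of the graph are the triples $(\ell,r,c)$ with $0\le\ell\le L$, $r\in\F^d$ and $c\in\F$. We call $\ell$ the layer. Algorithm 1 lists the bundles.

\begin{algorithm}[ht]
\caption{The bundles of a circuit}
{\bf Input}: The circuit \eqref{circuit} and $q$.

{\bf Output}: A list of bundles, each with $q-2$ edges counted with multiplicity.

1. For $\ell=1,\dots,L$, all $\xi\in\F^d$, and all $f\in\F[\tau]$ of degree at most $2d$ do

2.\quad Let $\gamma(\tau)=\gamma_{\ell,\xi}(\tau)=\ell'+\tau(\ell''-\ell')+\tau(\tau-1)\xi$, a curve in $\F^d$.

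3.\quad If $\ell<L$, let $f^+=f+\big(1-f(0)f(1)\big)\,\chi_\ell\circ\gamma$.

4.\quad If $\ell=L$, skip this triple unless $f(0)=1$, and let $f^+=0$.

5.\quad Output the bundle $\alpha=(\ell,\xi,f)$. For each $\tau\in\F\setminus\{0,1\}$ it has an edge
\[
\text{from }P_{\alpha,\tau}=(\ell-1,\gamma(\tau),f(\tau))\quad\text{to }Q_{\alpha,\tau}=(\ell,\gamma(\tau),f^+(\tau)).
\]

6. End for
\end{algorithm}

There are at most $Lq^{3d+1}$ bundles. The algorithm never evaluates the circuit, and it runs in space $O(d\log q)$.

The following objects are used only in the analysis. Put
\[
Z_\ell=\sum_{j\le\ell}z_j\chi_j\quad(0\le\ell<L),\qquad Z_L=0 .
\]
Note that $Z_0=0$. For $r\in\F^d$, the {\it true path} of $r$ consists of the vertices $(\ell,r,Z_\ell(r))$, $\ell=0,\dots,L$. It runs from $(0,r,0)$ to $(L,r,0)$. A bundle $(\ell,\xi,f)$ is {\it true} if $f=Z_{\ell-1}\circ\gamma_{\ell,\xi}$ as polynomials. Define
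\[
\varphi(\ell,r,c)=\begin{cases}1,&\ell<L\text{ and }c=Z_\ell(r),\\0,&\text{otherwise.}\end{cases}
\]

\begin{lem}\label{bundles}
{\rm(i)} If the output is $1$, there are $Lq^d$ true bundles. Their edges are exactly the edges of the true paths, and each occurs $q-2$ times.

{\rm(ii)} If the output is $0$, every true bundle $\alpha$ has $\varphi(P_{\alpha,\tau})=\varphi(Q_{\alpha,\tau})=1$ for all $\tau$. Every other bundle has $\varphi(P_{\alpha,\tau})=1$ for at most $2d$ values of $\tau$, and $\varphi(Q_{\alpha,\tau})=1$ for at most $2d$ values of $\tau$.
\end{lem}
\begin{proof}
Fix $\ell$ and $\xi$, and let $f_\star=Z_{\ell-1}\circ\gamma$. It has degree at most $2d$. Since $\gamma(0)=\ell'$ and $\gamma(1)=\ell''$, we have $f_\star(0)=z_{\ell'}$ and $f_\star(1)=z_{\ell''}$. For $\ell<L$, it follows from \eqref{circuit} that
\begin{equation}\label{update}
f_\star^+=(Z_{\ell-1}+z_\ell\chi_\ell)\circ\gamma=Z_\ell\circ\gamma .
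\end{equation}
For $\ell=L$, the triple $(L,\xi,f_\star)$ is a bundle exactly when $z_{L-1}=1$, and then $f_\star^+=0=Z_L\circ\gamma$.

Suppose that the output is $1$. Every pair $(\ell,\xi)$ then has one true bundle, whose edge with parameter $\tau$ is the $\ell$-th edge of the true path of $\gamma_{\ell,\xi}(\tau)$. For fixed $\ell$ and $\tau\notin\{0,1\}$, the map $\xi\mapsto\gamma_{\ell,\xi}(\tau)$ is a bijection of $\F^d$. This proves (i).

Suppose that the output is $0$. A true bundle then has $\ell<L$, and the first claim of (ii) follows from \eqref{update}. Now let $f\ne f_\star$. Distinct polynomials of degree at most $2d$ agree at no more than $2d$ points, which gives the claim about $P_{\alpha,\tau}$.

If $\ell=L$, then $\varphi(Q_{\alpha,\tau})=0$ for all $\tau$. If $\ell<L$, then $\chi_\ell(\ell')=\chi_\ell(\ell'')=0$, so $f^+(0)=f(0)$ and $f^+(1)=f(1)$. Thus $f$ can be recovered from $f^+$, and the map $f\mapsto f^+$ is injective. Hence $f^+\neq f_\star^+=Z_\ell\circ\gamma$. These two polynomials also agree at no more than $2d$ points.
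\end{proof}

\subsection{Problems with a {\it single} right-hand side}
For a matrix $C$ whose columns are numbered from $0$, let
\[
\mu(C)=\min\{\|Cx\|_\infty:\ x_{(0)}=1\}.
\]
This is the value of an $\ell_\infty$ regression problem whose right-hand side is minus column $0$. The minimax theorem and linear programming duality give
\begin{equation}\label{dual}
\mu(C)^2=\max_p\min_{x_{(0)}=1}\sum_ip_i(Cx)_i^2,\qquad
\frac1{\mu(C)}=\min\{\|y\|_1:\ C^Ty=e_0\}.
\end{equation}
So $\mu(C)$ describes both the optimal row weights for one right-hand side and an $\ell_1$ minimization problem.

We assign a value $x[P]$ to every vertex $P$. All vertices $(0,r,0)$ share the unknown $x_{(0)}$, and the vertices of layer $L$ have the value $0$. Every other vertex has its own unknown. The matrix $C$ has one row for each bundle,
\begin{equation}\label{C}
(Cx)_\alpha=\sum_{\tau\in\F\setminus\{0,1\}}\big(x[P_{\alpha,\tau}]-x[Q_{\alpha,\tau}]\big),
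\end{equation}
followed by the rows of the identity matrix. It is an integer matrix with $n_0\le Lq^{d+1}$ columns and $m_0\le2Lq^{3d+1}$ rows. Each row has $\ell_1$ norm at most $2q$.

\begin{thm}\label{thmsingle}
If the output of the circuit is $1$, then $\mu(C)\ge q/(2L)$, and for all $x$
\begin{equation}\label{energy}
\sum_{\alpha\text{ true}}(Cx)_\alpha^2\ge\frac{q^{d+2}}{4L}\,x_{(0)}^2 .
\end{equation}
If the output is $0$, there is an $x\in\{0,1\}^{n_0}$ with $x_{(0)}=1$ and $\|Cx\|_\infty\le2d$. In particular, $\mu(C)\le2d$.
\end{thm}
\begin{proof}
Let the output be $1$. By Lemma \ref{bundles}(i), the sum of the true rows telescopes along the $q^d$ true paths:
\[
\sum_{\alpha\text{ true}}(Cx)_\alpha=(q-2)q^dx_{(0)} .
\]
There are $Lq^d$ terms, and $q-2\ge q/2$. So one of the terms has absolute value at least $q|x_{(0)}|/(2L)$, and the Cauchy--Schwarz inequality gives \eqref{energy}.

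Let the output be $0$, and take $x[P]=\varphi(P)$. This is allowed because $\varphi$ equals $1$ at every $(0,r,0)$ and vanishes on layer $L$. By Lemma \ref{bundles}(ii), the sum \eqref{C} is zero for a true bundle. For any other bundle it is a difference of two integers in $[0,2d]$. The identity rows give values in $\{0,1\}$.
\end{proof}

The ratio of the two bounds is $q/(4dL)$, and we are free to increase $q$.

\subsection{Problems with {\it multiple} right-hand sides}
Theorem \ref{thmsingle} concerns a single direction, whereas working rows for \eqref{multi} must be good in all directions. We therefore rescale the columns so that this direction becomes the slowest one. We also add columns that make any $k$ distinct rows nearly orthogonal, so that a block projection gains little over single rows.

\begin{thm}\label{thmmulti}
Let a circuit of size $L=2^d$ and integers $k\ge1$, $G\ge2$ be given. In space $O(d\log(kLG))$ one can construct an integer matrix $A$ of full column rank, a coordinate vector $x_\star$, and a rational number $\theta\in(0,1)$ with the following properties. The matrix has $m\le(kLG)^{O(d)}$ rows, and its entries are at most $m^2$ in absolute value.

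{\rm(i)} If the output is $1$, there is a set of rows on which the uniform distribution $p$ satisfies $\lambda_{\min}(S(p))\ge\theta$. Moreover,
\[
\rho(A)\ge\theta,\quad \kappa_1(A)^{-2}\ge\theta,\quad \delta_{k,\eta}(A)\ge\eta\theta,\quad T_k(A,Ax_\star)\le\frac3\theta .
\]

{\rm(ii)} If the output is $0$, then
\[
\rho(A)\le\frac\theta G,\quad \kappa_1(A)^{-2}\le\frac\theta G,\quad \delta_{k,\eta}(A)\le\frac\theta G,\quad T_k(A,Ax_\star)\ge\frac G{16\theta}.
\]
\end{thm}
\begin{proof}
{\it Construction.} Let $h=\lceil\log m_0\rceil$, and let $s$ be the least power of two with $s\ge4k^2h$. Choose $q$ as the least power of two such that
\begin{equation}\label{q}
q\ge2^{10}L^4s^4G .
\end{equation}
Since $s=O(k^2d\log q)$, such a $q$ exists and $\log q=O(\log(kLG))$. Put
\[
\Lambda=Lq^{d+1},\qquad \widetilde C=C\operatorname{diag}(1,\Lambda,\dots,\Lambda),\qquad M=2q\Lambda,\qquad
\theta=\frac q{128L^2s^3M^2}.
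\]
Then $n_0\le\Lambda$, and every row of $\widetilde C$ has Euclidean norm at most $M$.

Number the rows of $C$ from $0$. Regard the $h$ binary digits of $i$ as the coefficients of a polynomial over the field with $s$ elements, and let $\psi_i\in\{0,1\}^{s^2}$ be the indicator vector of its graph. Then $\|\psi_i\|_2^2=s$, and $0\le\psi_i^T\psi_j\le h-1$ for $i\ne j$. The matrix $A$ consists of
\begin{itemize}
\item the {\it main rows} $(M\psi_i^T,\ \widetilde C_{(i)})$, $0\le i<m_0$;
\item $4\Lambda$ copies of each {\it unit row} $(e_j^T,\ 0)$, $1\le j\le s^2$.
\end{itemize}
It has full column rank because $C$ contains the identity. The bounds on its size, its entries and the space follow from the definitions. We write vectors as $x=(g,y)$ with $g\in\mathbb{R}^{s^2}$ and $y\in\mathbb{R}^{n_0}$, and we take $x_\star=(0,e_0)$.

A main row has squared norm between $M^2s$ and $2M^2s$. After normalization, the inner product of two different main rows is at most $h/s$ in absolute value, and that of a main row and a unit row is at most $s^{-1/2}$. Both numbers are at most $1/(2k)$. By Gershgorin's theorem, the Gram matrix of at most $k$ distinct normalized rows has all eigenvalues at least $1/2$. Repeated rows do not change a projector, so
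\begin{equation}\label{proj}
\|\Pi_Jv\|_2^2\le2k\max_i(a_i^Tv)^2\qquad\text{whenever }|J|\le k .
\end{equation}
Each $a_i$ has at least half of its squared norm in the first $s^2$ coordinates. The corresponding diagonal block of $S(p)$ thus has trace at least $1/2$, and
\begin{equation}\label{top}
\frac1{2s^2}\le\lambda_{\max}(S(p))\le1\qquad\text{for all }p .
\end{equation}

{\it Proof of} (i). Let $J_0$ consist of the main rows that come from true bundles or from the identity part of $C$. Let $J$ consist of $J_0$ and all unit rows. Then $|J_0|\le2\Lambda$ and $|J|\le8\Lambda s^2$. By \eqref{energy},
\[
\sum_{i\in J_0}(\widetilde Cy)_i^2\ge\frac{q^{d+2}}{4L}y_{(0)}^2+\Lambda^2\sum_{j\ge1}y_{(j)}^2\ge\frac{q\Lambda}{4L^2}\|y\|_2^2 .
\]
For a main row, the inequality $(u+v)^2\ge v^2/2-u^2$ gives
\[
(a_i^Tx)^2\ge\frac{\big(M\psi_i^Tg+(\widetilde Cy)_i\big)^2}{2M^2s}\ge\frac{(\widetilde Cy)_i^2}{4M^2s}-\frac{\|g\|_2^2}2 .
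\]
The unit rows contribute $4\Lambda\|g\|_2^2$ in total. Therefore
\[
\frac1{|J|}\sum_{i\in J}(a_i^Tx)^2\ge\frac1{8\Lambda s^2}\Big(\frac{q\Lambda}{16L^2M^2s}\|y\|_2^2+3\Lambda\|g\|_2^2\Big)\ge\theta\|x\|_2^2 .
\]
This proves the first claim and $\rho(A)\ge\theta$. The bounds on $\kappa_1$ and $\delta_{k,\eta}$ follow from \eqref{top} and \eqref{etarho}. A step with the largest normalized residual multiplies the squared error by at most $1-\theta$. Hence $\lceil2/\theta\rceil\le3/\theta$ such steps halve the error.

{\it Proof of} (ii). Take the $0$--$1$ vector of Theorem \ref{thmsingle}, and divide all its entries except entry $0$ by $\Lambda$. The resulting vector $y$ satisfies
\[
y_{(0)}=1,\qquad 1\le\|y\|_2^2\le1+1/\Lambda,\qquad \|\widetilde Cy\|_\infty\le2d .
\]
Let $v=(0,y)/\|y\|_2$, so that $v^Tx_\star\ge3/4$. By \eqref{q} and $d\le L$, every row satisfies
\[
(a_i^Tv)^2\le\frac{4d^2}{M^2s}=\frac{512d^2L^2s^2}{q}\,\theta\le\frac\theta{2s^2G}.
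\]
Thus $\lambda_{\min}(S(p))\le\theta/(2s^2G)$ for all $p$. Together with \eqref{top}, this gives the bounds on $\rho$ and $\kappa_1$. By \eqref{proj}, we have $\|\Pi_Jv\|_2^2\le\theta/G$ whenever $|J|\le k$, which gives the bound on $\delta_{k,\eta}$.

Finally, suppose that $T$ block steps lead from $x_0=0$ to $\|x_T-x_\star\|_2\le1/2$. Each increment lies in the range of $\Pi_{J_t}$. By \eqref{pyth}, the squared norms of the increments sum to at most $1$. Hence
\[
\frac14\le v^Tx_T=\sum_{t<T}(\Pi_{J_t}v)^T(x_{t+1}-x_t)\le\sqrt{T\theta/G},
\]
and $T\ge G/(16\theta)$.
\end{proof}

We can now state the consequences for algorithms.

\begin{cor}\label{main}
Fix $\varepsilon\in(0,1)$, $k\ge1$ and $\eta\in(0,1]$, and let $F(m)=2^{(\log m)^{1-\varepsilon}}$. Consider integer matrices with $m$ rows, full column rank and entries at most $m^2$ in absolute value. If any one of the following tasks is parallelizable, then $\PP\subseteq\polyL$:
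\begin{enumerate}
\item[\rm(a)] approximating one of $\mu$, $\rho$, $\kappa_1$, $\delta_{k,\eta}$, $T_k$ within a factor $F(m)$;
\item[\rm(b)] finding probabilities $p$ with $\lambda_{\min}(S(p))\ge\rho(A)/F(m)$;
\item[\rm(c)] finding a set of working rows whose uniform distribution $p$ maximizes $\lambda_{\min}(S(p))$, among all such sets, within a factor $F(m)$;
\item[\rm(d)] finding a row scaling $D$ with $\cond(DA)\le F(m)\,\kappa_1(A)$.
\end{enumerate}
In particular, unless $\PP\subseteq\polyL$, no algorithm with polylogarithmically many parallelizable iterations approximates covering SDPs, mixed packing-covering SDPs, $\ell_\infty$ regression or $\ell_1$ minimization within a constant factor.
\end{cor}
\begin{proof}
Fix an integer $c\ge1/\varepsilon$. Given a circuit of size $2^d$, apply Theorem \ref{thmmulti} with $G=2^{d^c}$. For $\mu$, apply instead Theorem \ref{thmsingle} with the least power of two $q\ge4dLG$. In either case, both $\log m$ and the space used are $O(d^{c+1})$. Since $(c+1)(1-\varepsilon)<c$, we have $F(m)=G^{o(1)}$ as $d\to\infty$.

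For each quantity in (a), the bounds for the two outputs are computable and differ by a factor at least $\sqrt G$ when $d$ is large. An approximation within a factor $F(m)$ therefore determines the output.

For (b) and (c), estimate $\lambda_{\min}(S(p))$ for the answer that is returned. It is at least $\theta/F(m)$ if the output is $1$, and at most $\theta/G$ otherwise. For (d), estimate $\cond(DA)^{-2}$, which is at least $\theta/F(m)^2$ or at most $\theta/G$, respectively.

In every case the output of the circuit is found in space $(\log m)^{O(1)}=d^{O(1)}$. The circuit value problem is $\PP$-complete, so $\PP\subseteq\polyL$. The last assertion follows from \eqref{cover} and \eqref{dual}, because a covering SDP is a mixed SDP with one scalar packing constraint.
\end{proof}

The hypothesis $\PP\not\subseteq\polyL$ cannot be weakened. Indeed, $\mu$ and $\rho$ can be approximated in polynomial time, so their approximation is parallelizable {\it if and only if} $\PP\subseteq\polyL$. The proof also applies to randomized parallel algorithms. After taking majorities and fixing the random bits, it gives nonuniform circuits of polylogarithmic depth for every problem in $\PP$.

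\section{Hardness of scaling the rows and the columns}
The matrices of Theorem \ref{thmmulti} remain ill-conditioned under every row scaling. The theorem is thus compatible with the algorithms of \cite{JLMSST}, whose cost is polynomial in $\kappa_1(A)$. The selection rules of Section 2.1 also depend on the units of the unknowns, and it is natural to optimize these together with the rows. We show that the problem then becomes hard even when the optimum is a constant.

\begin{thm}\label{thmtwo}
Let a circuit of size $L=2^d$ and an integer $G\ge2$ be given. In space $O(d\log(LG))$ one can construct an integer matrix $A$ with $m\le(LG)^{O(d)}$ rows and entries bounded by $m^{O(1)}$, with the following properties.

{\rm(i)} If the output is $1$, then $\cond(DAE)\le3$ for some $D$ and $E$ whose nonzero entries lie between $m^{-O(1)}$ and $m^{O(1)}$.

{\rm(ii)} If the output is $0$, then $\kappa_2(A)\ge G$.
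\end{thm}
\begin{proof}
{\it Construction.} Let $q$ be the least power of four with $\sqrt q\ge512L^4G$, and put $\beta=128L^3\sqrt q$. Identify $\F$ with the bit strings of length $\log q$, and let $H_{\tau\sigma}=(-1)^{\tau\cdot\sigma}$ be the Hadamard matrix. Then $HH^T=qI$, and the rows of $H$ with $\tau\ne0$ have sum zero.

Call $(P,Q)$ a {\it pair} if $P=(i2^j,r,c)$ and $Q=((i+1)2^j,r,c')$ are vertices with the same $r$, where $0\le j\le d$. Its length is $2^j$. Every edge is a pair of length $1$. The unknowns are a scalar $\omega$, a scalar $u_{\alpha,\sigma}$ for each bundle $\alpha$ and $\sigma\in\F$, and a scalar $y(P,Q)$ for each pair.

The bundle $\alpha_*=(1,0,0)$ is true for every circuit, because $Z_0=0$. Write $u_*=u_{\alpha_*,0}$. The rows of $A$ are the linear forms
\begin{align}
&u_{\alpha,\sigma}-\omega,\label{R1}\\
&y(P_{\alpha,\tau},Q_{\alpha,\tau})-\sum_{\sigma\in\F}H_{\tau\sigma}u_{\alpha,\sigma},\label{R2}\\
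&y(P,R)-y(P,Q)-y(Q,R),\label{R3}\\
&\beta q^d\omega-\sum_{r\in\F^d}y\big((0,r,0),(L,r,0)\big),\label{R4}\\
&y(P,Q)-\beta G(u_*-\omega).\label{R5}
\end{align}
Here \eqref{R1} ranges over all $\alpha$ and $\sigma$, \eqref{R2} over all $\alpha$ and $\tau\notin\{0,1\}$, and \eqref{R5} over all pairs. In \eqref{R3}, $(P,R)$ is any pair of length at least $2$, and $Q$ is any vertex in the middle layer with the same $r$. The dimensions and entries are $q^{O(d)}$, and $m\ge q^d$.

{\it Proof of} (i). Arrange some of the unknowns in $d+3$ groups. The group $x^{(0)}$ is $\omega$. The group $x^{(1)}$ contains the $Lq^{d+1}$ unknowns $u_{\alpha,\sigma}$ with $\alpha$ true. For $0\le j\le d$, the group $x^{(j+2)}$ contains the $y(P,Q)$ for pairs of length $2^j$ with both ends on a true path. Let $x'$ collect all remaining unknowns.

We keep the following rows, and give weight zero to all others.
\begin{itemize}
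\item The rows \eqref{R1} with $\alpha$ true. They read $x^{(1)}-N_1x^{(0)}$, where $\|N_1\|_2=(Lq^{d+1})^{1/2}$.
\item The rows \eqref{R2} with $\alpha$ true, divided by $\sqrt{q-2}$. They read $U_2x^{(2)}-N_2x^{(1)}$. By Lemma \ref{bundles}(i), $U_2$ has orthonormal columns. The matrix $N_2$ is block diagonal, with blocks made of rows of $H/\sqrt{q-2}$. Hence $\|N_2\|_2=(q/(q-2))^{1/2}\le2$.
\item For $3\le j\le d+2$, the rows \eqref{R3} with $P,Q,R$ on a true path and $y(P,R)$ in group $j$. They read $x^{(j)}-N_jx^{(j-1)}$, where $\|N_j\|_2=\sqrt2$.
\item The row \eqref{R4}, divided by $\beta q^d$. It reads $x^{(0)}-N_0x^{(d+2)}$, where $\|N_0\|_2=1/(\beta q^{d/2})$.
\item For each unknown in $x'$, its own row \eqref{R1} or \eqref{R5}. These rows read $x'-N'(\omega,u_*)^T$, where $1\le\|N'\|_2\le q^{O(d)}$.
\end{itemize}
The groups form a cycle, and
\begin{equation}\label{cycle}
\prod_{j=0}^{d+2}\|N_j\|_2\le\frac{2L\sqrt q}{\beta}=\frac1{64L^2}=4^{-(d+3)} .
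\end{equation}

Put $\nu_0=1$ and $\nu_j=4\|N_j\|_2\,\nu_{j-1}$ for $1\le j\le d+2$, and put $\nu'=4\|N'\|_2\,\nu_1$. Multiply the columns of $x^{(j)}$ by $\nu_j$, and divide the rows that contain $N_j$ by $\nu_j$. Do the same with $x'$, $N'$ and $\nu'$. All these factors lie between $1$ and $q^{O(d)}$.

The scaled blocks $N_1,\dots,N_{d+2}$ have norm $1/4$, and the scaled $N_0$ has norm at most $1/4$ by \eqref{cycle}. These blocks occupy different block rows and different block columns, so together they have norm at most $1/4$. The scaled $N'$ also has norm at most $1/4$. Thus the scaled matrix equals $U-N$, where $U$ has orthonormal columns and $\|N\|_2\le1/2$. Its singular values lie in $[1/2,3/2]$.

{\it Proof of} (ii). Define a vector $x\neq0$ by
\[
\omega=\frac1\beta,\qquad y(P,Q)=\varphi(P)-\varphi(Q),\qquad
u_{\alpha,\sigma}=\frac1\beta+\frac1q\sum_{\tau\notin\{0,1\}}H_{\tau\sigma}\,y(P_{\alpha,\tau},Q_{\alpha,\tau}).
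\]
The forms \eqref{R2} vanish by the two properties of $H$. The forms \eqref{R3} vanish by telescoping, and \eqref{R4} vanishes because each of its $y$ terms equals $1$.

By Lemma \ref{bundles}(ii), the sum defining $u_{\alpha,\sigma}$ has at most $4d$ nonzero terms, each equal to $\pm1$. So \eqref{R1} has absolute value at most $4d/q\le\omega/G$, by the choice of $q$ and $\beta$. The same lemma gives $u_*=\omega$. Hence \eqref{R5} has absolute value at most $1$, while it contains the term $\beta G\omega=G$. We have shown that every row satisfies
\[
(Ax)_i^2\le G^{-2}\sum_jA_{ij}^2x_{(j)}^2 .
\]

Let $W=DAE$ be any scaling, and put $v=E^{-1}x$. Multiplying the last inequality by $D_{ii}^2$ and summing over $i$ gives
\[
\|Wv\|_2^2\le G^{-2}\sum_j\|We_j\|_2^2\,v_{(j)}^2\le G^{-2}\|W\|_2^2\|v\|_2^2 .
\]
Therefore $\cond(W)\ge G$.
\end{proof}

\begin{cor}\label{cortwo}
Let $F$ be as in Corollary \ref{main}. Unless $\PP\subseteq\polyL$, distinguishing $\kappa_2(A)\le3$ from $\kappa_2(A)\ge F(m)$ is not parallelizable. Nor can a scaling with $\cond(DAE)\le F(m)\kappa_2(A)$ be found in parallel time polynomial in $\kappa_2(A)$ and $\log m$.
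\end{cor}
\begin{proof}
Choose $G$ as in the proof of Corollary \ref{main}, so that $F(m)=G^{o(1)}$. Theorem \ref{thmtwo} gives the first claim. For the second, run the algorithm for the time it is allowed when $\kappa_2(A)\le3$, and estimate the condition number of any scaling it returns. If the output of the circuit is $1$, this number is at most $3F(m)$. If the output is $0$, it is at least $G$.
\end{proof}

\section{Conclusions}
A linear system can be solved in polylogarithmic parallel time, but choosing nearly optimal working rows for it is as hard as evaluating an arbitrary circuit. Assuming $\PP\not\subseteq\polyL$, this rules out width-independent parallel solvers for covering and mixed SDPs. It also rules out reweighted least-squares methods that approximate $\ell_\infty$ regression in polylogarithmically many parallelizable rounds. For rectangular matrices, scaling rows and columns together is hard even when a condition number of $3$ is attainable.

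The results are conditional and concern worst-case parallel time. They do not exclude fast sequential algorithms. The reductions have quasi-polynomial size, and we do not know whether they can be made polynomial, which would give hardness for $\mathsf{NC}$ algorithms from $\PP\ne\mathsf{NC}$ alone. We also do not know whether an approximation factor $m^{c}$ is hard for some constant $c>0$.

\end{document}
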